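\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Lt}{\tilde{\mathcal{L}}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hh}{\hat H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Diag}{Diag}

\title{\LARGE\bf On the Optimal Rate of the PI Consensus Algorithm\\ under Local Pre-conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
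This paper determines how much the proportional-integral (PI) consensus algorithm for distributed optimization can be accelerated when each agent applies a fixed pre-conditioner to its gradient and consensus terms. On quadratic costs with condition number $\kappa$, the best iteration complexity has order $\kappa^{2/3}$, even for pre-conditioners designed centrally. For locally computed pre-conditioners, on every connected graph with at least eight agents, the optimal rate as $\kappa\to\infty$ is $1-(2+o(1))(\lo/(\kappa\Lambda))^{2/3}$. Here $\lo$ is the algebraic connectivity and $\Lambda$ is the normalized value of the max-cut semidefinite relaxation. A regularized inverse Hessian attains the optimal order, whereas the unregularized one is no better in order than the identity. Our order guarantee extends to non-convex costs with singular local curvature, under a relative restricted secant inequality. Removing the pre-conditioner from the integral update improves the order to $\sqrt\kappa$.
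\end{abstract}

\section{Introduction}

We consider $m\ge2$ agents located at the vertices of a graph $\G$ with Laplacian $L$. Agent $i$ holds a cost $f_i:\R^d\to\R$ and exchanges vectors with its neighbors. Together, the agents seek
\begin{align}
x_*\in\arg\min_{x\in\R^d}\sum_{i=1}^m f_i(x).\label{eq:opt}
\end{align}
For stacked estimates $x\in\R^{md}$ we write $F(x)=\sum_i f_i(x_i)$ and $\Lt=L\otimes I$.

The PI consensus algorithm~\cite{wang,hatanaka} solves~\eqref{eq:opt} from any initial state. Chakrabarti and Baranwal~\cite{cb} proposed that each agent multiply its entire update by a fixed symmetric positive definite (SPD) matrix $K_i$. With $K=\Diag(K_i)$ and parameters $\alpha,\beta,h>0$, one iteration is
\begin{align}
x^+&=x-hK\big(\Lt x-\beta\Lt v+\alpha\nabla F(x)\big),\label{eq:x}\\
v^+&=v-h\beta K\Lt x.\label{eq:v}
\end{align}
They established linear convergence under the restricted secant inequality (RSI). They also observed large speedups with $K_i=(\nabla^2f_i(x_i(0))+\gamma I)^{-1}$, and related these to an increase in the effective connectivity of the graph. Their analysis does not quantify either effect. We therefore ask: \emph{what is the best rate that pre-conditioning can give to~\eqref{eq:x}--\eqref{eq:v}, and which pre-conditioners attain it?}

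Linear or exponential convergence without pre-conditioning is well understood. Bin et al.~\cite{bin} treat the discrete-time algorithm. Li and Nagahara~\cite{li} treat the continuous-time algorithm under curvature conditions on the aggregate cost, without an explicit rate. The related PI algorithm is analyzed under RSI in~\cite{yi}, and with quantization and noise in~\cite{sarkar}. Optimal scalar parameters and communication weights for other distributed methods are studied in~\cite{tian,colla}. To our knowledge, neither an acceleration guarantee for~\eqref{eq:x}--\eqref{eq:v} nor a lower bound over its pre-conditioners is available.

Other methods provide benchmarks. Let $\kappa$ be the condition number of the costs and $\chi$ that of the graph. Regularized local Hessians act on the primal step in~\cite{dqm,curv}. Distributed ADMM has $\sqrt\kappa$ complexity when each local cost is strongly convex and the local subproblems are solved exactly~\cite{admm}. With momentum and accelerated gossip, strongly convex problems are solved in $\sqrt{\kappa\chi}$ communication rounds up to logarithms, which is optimal~\cite{scaman,mudag}. One might expect~\eqref{eq:x}--\eqref{eq:v} either to reach $\sqrt\kappa$ or to remain at $\kappa$. The answer lies strictly between the two.

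Our contributions are as follows.
\begin{itemize}
\item With a suitable $\gamma$, a pre-conditioner of the form proposed in~\cite{cb} has complexity $O((\kappa\chi)^{2/3}+\chi\sqrt\kappa)$. If it is omitted from~\eqref{eq:v}, the complexity is $O(\chi\sqrt\kappa)$. Neither result needs convexity, provided each cost is comparable, in the sense of RSI, to a known and possibly singular quadratic (Theorem~\ref{thm:upper}).
\item No pre-conditioners improve the exponent $2/3$, even if they are chosen with full knowledge of the problem. When all agents apply the same function to their Hessians, both terms of our bound are necessary (Theorem~\ref{thm:lower}).
\item We find the asymptotically optimal rate over all local designs, including its constant. It is approached by matrices $K_i$ with only two eigenvalues, one of which is read off the dual of the max-cut relaxation of $\G$ (Theorem~\ref{thm:exact}).
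\end{itemize}

The exponent has a simple origin. Let $b=\beta/\alpha$. In a direction of small curvature $\mu$, stability of the consensus terms limits the step to order $1/b$, so the agents' mean converges at speed $\mu/b$. In a direction of large curvature $\ell$, the step is at most of order $1/\ell$. Since this step also multiplies~\eqref{eq:v}, the integral state converges at speed $(b/\ell)^2$. The two speeds balance at $(\mu/\ell)^{2/3}$. The main work is to show that non-commuting local curvatures do not spoil this balance, and that heterogeneous pre-conditioners cannot evade it.

\section{Assumptions and Preliminaries}

{\bf Notation}: The smallest non-zero and the largest eigenvalue of $L$ are $\lo$ and $\hi$, and $\chi=\hi/\lo$. We fix a unit vector $\phi$ with $L\phi=\lo\phi$. We write $\one$ for the all-ones vector, $e_j$ for a coordinate vector, $B^\dagger$ for the pseudoinverse, and $\norm{w}_A^2=w^\top Aw$. Scalars added to matrices stand for multiples of $I$. We define
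\begin{align*}
\Lambda&=\min\{\tfrac1m\tr D:\ D\text{ diagonal},\ D\succeq L\},\\
\eps&=\big(\lo/(\kappa\Lambda)\big)^{2/3},\qquad \kappa=\ell/\mu,
\end{align*}
where $\mu,\ell$ are the curvature bounds introduced below. The number $m\Lambda/4$ is the Delorme--Poljak bound on the maximum cut~\cite{dp}, which equals the value of the semidefinite relaxation in~\cite{gw}. For every $b>0$,
\begin{align}
\Big(\frac{\mu}{b\Lambda}\Big)^2\Big(\frac{b\lo}{\ell}\Big)^2=\eps^3.\label{eq:balance}
\end{align}

\begin{assumption}\label{as:1}
The graph $\G$ is connected and undirected, the costs are continuously differentiable, and~\eqref{eq:opt} has a solution $x_*$.
\end{assumption}

\begin{assumption}[Relative RSI]\label{as:2}
Agent $i$ knows a symmetric matrix $0\preceq H_i\preceq\ell I$. There are $\nu\ge1$ and $\mu>0$ such that $\frac1m\sum_iH_i\succeq\nu\mu I$ and, for every $z\in\R^d$, the vector $g_i=\nabla f_i(x_*+z)-\nabla f_i(x_*)$ satisfies
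\begin{align}
\nu\,g_i^\top z\ge z^\top H_iz,\qquad g_ig_i^\top\preceq(g_i^\top z)H_i.\label{eq:rsi}
\end{align}
\end{assumption}

Quadratics with Hessians $H_i$ satisfy~\eqref{eq:rsi} with $\nu=1$. A cost $\sum_j\psi_j(a_j^\top x)$ satisfies it with $H_i=\sum_ja_ja_j^\top$ whenever the secants of $\psi_j'$ through $a_j^\top x_*$ have slopes in $[1/\nu,1]$. Such costs, and their sum, need not be convex. Finally, suppose as in~\cite{cb} that $F$ satisfies RSI with constant $\mu$ and has an $L_f$-Lipschitz gradient. Then Assumption~\ref{as:2} holds with $H_i=\ell I$, $\ell=L_f^2/\mu$ and $\nu=\kappa$.

We next normalize the dynamics. Let $p=1/\alpha$, $b=\beta/\alpha$, $\tau=h\alpha$ and $M=K^{-1}$. To cover a variant as well, we allow an SPD matrix $N^{-1}$ in place of $K$ in~\eqref{eq:v}. Unless stated otherwise, $N=M$. With $H=\Diag(H_i)$, define
\begin{gather*}
B=bN^{-1/2}\Lt M^{-1/2},\qquad \Hh=M^{-1/2}HM^{-1/2},\\
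A=pM^{-1/2}\Lt M^{-1/2}+\Hh.
\end{gather*}
Let $X_*=\one\otimes x_*$. The equation $b\Lt v_*=\nabla F(X_*)$ determines $v_*$ up to an element of $\ker\Lt$. We choose this element so that $\eta=N^{1/2}(v-v_*)$ initially lies in $\ran B$. Put
\begin{gather*}
z=x-X_*,\qquad g=\nabla F(x)-\nabla F(X_*),\\
\xi=M^{1/2}z,\qquad u=M^{-1/2}(p\Lt z+g).
\end{gather*}
The error $Z=(\xi,\eta)$ stays in $\mathcal Z=\R^{md}\times\ran B$ and obeys
\begin{align}
Z^+=Z+\tau\dot Z,\qquad \dot Z:=(B^\top\eta-u,\,-B\xi).\label{eq:err}
\end{align}

For quadratic costs and $N=M$, we absorb $\tau$ into $K$ and take $\tau=1$. Then $B\succeq0$ and
\begin{align*}
Z^+=(I-J)Z,\qquad J=\begin{bmatrix}A&-B\\B&0\end{bmatrix}\text{ on }\mathcal Z.
\end{align*}
An eigenpair of $J$ satisfies
\begin{align}
(A-s)\xi=B\eta,\qquad B\xi=s\eta.\label{eq:eig}
\end{align}
Here $\xi\ne0$, since $B$ is injective on its range. The spectral radius of $I-J$ is therefore the linear rate of $x(k)$ from the worst initial state.

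\begin{definition}
The \emph{gap} on a quadratic problem is $r=1-\max|1-s|$, where $s$ ranges over the eigenvalues of $J$.
\end{definition}

If $r>0$, every eigenvalue satisfies $r\le|s|\le2$. We refer to $1/r$ as the iteration complexity.

\begin{definition}
A \emph{local design} consists of parameters $\alpha,\beta,h$ and, for each agent $i$, an arbitrary map from its Hessian $H_i$ to an SPD matrix $K_i$. All of these may depend on $\G,\mu,\ell$. Its gap is the infimum of $r$ over all dimensions $d$ and all quadratic problems with $\mu I\preceq H_i\preceq\ell I$. The supremum over local designs is denoted by $r_*(\G,\kappa)$.
\end{definition}

\section{Optimal Rate of the PI Consensus Algorithm}

We begin with the acceleration guarantee. Lyapunov functions with a primal-dual cross term are standard~\cite{qu,yi,cb}. Following the idea of hypocoercivity~\cite{villani}, we use several such terms. The third one below recovers the aggregate curvature when the individual $H_i$ are singular.

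\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, and set
\[
T=\nu+(\kappa\chi)^{2/3}+\chi\sqrt\kappa .
\]
Run~\eqref{eq:x}--\eqref{eq:v} with $K_i=(H_i+\gamma I)^{-1}$, $\gamma=\mu T$, $\alpha=\hi/\gamma$, $\beta=1$ and $h=1/(18\alpha)$. From any initial state,
\begin{align}
\norm{Z(k)}\le\sqrt3\,\Big(1-\frac1{2000\,T}\Big)^k\norm{Z(0)}.\label{eq:rate}
\end{align}
If $K$ is replaced by $\gamma^{-1}I$ in~\eqref{eq:v}, the same statement holds with $T=\nu+\chi\sqrt\kappa$.
\end{theorem}

\begin{proof}
Here $p=b=\gamma/\hi$, $\tau=1/18$, $M=H+\gamma I$ and $N\in\{M,\gamma I\}$. Since $b\Lt\preceq\gamma I\preceq N$, we have $A\preceq I$ and $\norm{B\xi}^2\le bz^\top\Lt z$, so $\norm B\le1$. Define $a\ge0$ by
\[
a^2=\ip u\xi=bz^\top\Lt z+g^\top z.
\]
From~\eqref{eq:rsi} and the Cauchy--Schwarz inequality, for every $w$,
\begin{align}
|\ip uw|\le a\norm w_A,\quad \norm\xi_{\Hh}^2\le\nu a^2,\quad\norm{B\xi}\le a.\label{eq:a}
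\end{align}
In particular, $\norm u\le a$.

Let $P$ be the orthogonal projector onto $\ker B$, and let $\delta=1/(3T)$. We claim that, on $\mathcal Z$,
\begin{align}
\delta\norm{(I-P)\xi}^2&\le bz^\top\Lt z,\label{eq:i1}\\
\delta\nu\norm{P\xi}^2&\le\norm{P\xi}_{\Hh}^2,\label{eq:i2}\\
\delta\norm{B^\dagger\eta}_A^2&\le\norm\eta^2.\label{eq:i3}
\end{align}
For~\eqref{eq:i1}, observe that
\[
\norm{(I-P)\xi}^2=\min_{c\in\ker\Lt}\norm{z-c}_M^2\le(\ell+\gamma)\,z^\top\Lt z/\lo,
\]
and that $(\ell+\gamma)/(b\lo)=\chi(1+\kappa/T)\le2T$. For~\eqref{eq:i2}, any $z\in\ker\Lt$ satisfies $z^\top Hz\ge\nu\mu\norm z^2$, so $\nu\norm z_M^2\le(\nu+T)z^\top Hz$.

For~\eqref{eq:i3}, write $B^\dagger\eta=M^{1/2}\omega$. Then $\norm{b\Lt\omega}^2\le\norm N\norm\eta^2$. The last display gives $\norm{B^\dagger\eta}^2\le(\ell+\gamma)\norm{\Lt\omega}^2/\lo^2$. Since $\Hh\preceq\ell/(\ell+\gamma)$,
\begin{align*}
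\norm{B^\dagger\eta}_A^2&\le\Big(\frac b{\lo}+\frac\ell{\lo^2}\Big)\norm{\Lt\omega}^2\\
&\le\chi\frac{\norm N}\gamma\Big(1+\frac{\chi\kappa}T\Big)\norm\eta^2.
\end{align*}
If $N=M$, the last coefficient is at most $\chi+2\chi^2\kappa/T+\chi^2\kappa^2/T^2\le3T$. If $N=\gamma I$, it is at most $2\chi\sqrt\kappa\le3T$. This proves the claim.

Let $G=(P\Hh P)^\dagger$, so that $G\Hh G=G$ and $GB^\top=0$. By~\eqref{eq:i2}, $\norm{G\xi}_{\Hh}^2\le\norm{P\xi}^2/(\delta\nu)$. The forms $A$ and $\Hh$ agree on $\ker B$, so $\norm{Gu}_{\Hh}^2=\ip u{Gu}\le a\norm{Gu}_{\Hh}$. Hence $\norm{Gu}_{\Hh}\le a$. Define
\begin{gather*}
C_1=\ip\xi{B^\top\eta},\qquad C_2=\delta\ip\xi{B^\dagger\eta},\\
C_3=\delta\ip{\Hh G\xi}{B^\dagger\eta},\qquad V=3\norm Z^2-\textstyle\sum_jC_j.
\end{gather*}
Inequalities~\eqref{eq:i1} and~\eqref{eq:i3} imply $\delta\norm{B^\dagger\eta}\le\norm\eta$. Together with the bounds above, this gives $|C_j|\le\norm\xi\norm\eta$ for each $j$. Thus
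\begin{align}
\tfrac32\norm Z^2\le V(Z)\le\tfrac92\norm Z^2.\label{eq:V}
\end{align}

Put $q_1=\norm{B^\top\eta}$, $q_2=\sqrt\delta\norm\eta$ and $q_3=\sqrt\delta\norm{P\xi}$. Differentiating in the direction $\dot Z$ and using~\eqref{eq:a}--\eqref{eq:i3},
\begin{align*}
\dot C_1&=q_1^2-\ip u{B^\top\eta}-\norm{B\xi}^2\ge q_1^2-aq_1-a^2,\\
\dot C_2&=q_2^2-\delta\ip u{B^\dagger\eta}-\delta\norm{(I-P)\xi}^2\\
&\ge q_2^2-aq_2-a^2,\\
\dot C_3&=q_3^2-\delta\ip{\Hh G\xi}\xi-\delta\ip{\Hh Gu}{B^\dagger\eta}\\
&\ge q_3^2-aq_3-aq_2.
\end{align*}
The sum is at least $\frac12\sum_jq_j^2-5a^2$. Since $\ip Z{\dot Z}=-a^2$, we obtain $\dot V\le-a^2-\frac12\sum_jq_j^2$.

Moreover, $\norm{\dot Z}^2\le2q_1^2+3a^2$, so $\tau V(\dot Z)\le\frac12q_1^2+\frac34a^2$. As $V$ is a quadratic form,
\begin{align*}
V(Z^+)-V(Z)&=\tau\dot V+\tau^2V(\dot Z)\\
&\le-\tfrac\tau4(a^2+q_2^2+q_3^2)\le-\tfrac{\tau\delta}4\norm Z^2.
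\end{align*}
By~\eqref{eq:V}, $V(Z^+)\le(1-1/(972T))V(Z)$, and~\eqref{eq:rate} follows.
\end{proof}

\begin{remark}
The proof uses only that $L\succeq0$ has kernel spanned by $\one$. We may therefore replace $L$ by its Chebyshev acceleration~\cite{scaman}, a polynomial in $L$ of degree $O(\sqrt\chi)$ with bounded condition number. The variant then halves the error in $O(\sqrt\chi(\nu+\sqrt\kappa))$ communication rounds. For $\nu\le\sqrt\kappa$, this extends the order $\sqrt{\kappa\chi}$ to the non-convex class of Assumption~\ref{as:2}.
\end{remark}

Next, we show that a single two-dimensional problem forces the exponent $2/3$ on~\eqref{eq:x}--\eqref{eq:v}.

\begin{theorem}\label{thm:lower}
Let $\G$ be connected, and let every $f_i$ be quadratic with Hessian $H_i=\Diag(\mu,\ell)$. For all $\alpha,\beta,h>0$, the gap of~\eqref{eq:x}--\eqref{eq:v} satisfies the following.
\begin{enumerate}
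\item[(i)] For arbitrary SPD matrices $K_i$, $r\le32m^2\eps$.
\item[(ii)] If $K_i=\varphi(H_i)$ for one positive scalar function $\varphi$, then $r\le6/\big((\kappa\chi)^{2/3}+\chi\sqrt\kappa\big)$.
\item[(iii)] If $K_i=I$, then $r\le2/\kappa$. If $K_i=H_i^{-1}$, then $r\le2/(\kappa\chi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $r>0$.

(i) Let $n=4m\ge\dim\mathcal Z$, and let $s_j$ be the eigenvalues of $J$. Then $\tr A=\tr J\le2n$. Since $\tr J^2=\tr A^2-2\tr B^2$ and $A\succeq0$,
\[
2\tr B^2\le(\tr J)^2-\tr J^2=\sum_{j\ne k}s_js_k\le4n^2.
\]
Hence $\norm A,\norm B\le2n$, which implies
\begin{align}
2nM\succeq H,\qquad 2nM\succeq\max\{p,b\}\Lt.\label{eq:M}
\end{align}
If $JZ=w$, then $w^\top J^{-1}w=\norm\xi_A^2$. The symmetric part of $J^{-1}$ is thus positive semidefinite, and its trace is at most $n/r$. Consequently,
\begin{align}
\norm\xi_A^2\le(n/r)\norm{JZ}^2\quad\text{for all }Z\in\mathcal Z.\label{eq:res}
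\end{align}

First take $JZ=(\xi_0,0)$, with $\xi_0=M^{1/2}(\one\otimes e_1)\in\ker B$. Then $\norm{\xi_0}^2=\xi_0^\top A\xi\le\sqrt{m\mu}\,\norm\xi_A$. Combining this with~\eqref{eq:res}, \eqref{eq:M} and the definition of $\Lambda$,
\begin{align}
\frac{m\Lambda\max\{p,b\}}{2n}\le\sum_i(M_i)_{11}\le\frac{nm\mu}r.\label{eq:soft}
\end{align}

Next take $JZ=(0,M^{-1/2}(\phi\otimes e_2))$. By~\eqref{eq:M}, $\norm{JZ}^2\le2n/\ell$. Also $b\Lt z=\phi\otimes e_2$, so $(\phi\otimes e_2)^\top z=1/(b\lo)$ and $\norm\xi_A^2\ge z^\top Hz\ge\ell/(b\lo)^2$. Thus
\begin{align}
r\le2n^2(b\lo/\ell)^2.\label{eq:stiff}
\end{align}
By~\eqref{eq:soft}, we also have $r\le2n^2\mu/(b\Lambda)$. Now~\eqref{eq:balance} gives $r\le2n^2\eps$.

(ii) The two coordinates decouple. Let $k_a$ be the normalized pre-conditioner in the coordinate of curvature $a\in\{\mu,\ell\}$. The eigenvalues of $J$ are $k_aa$ and, for each non-zero eigenvalue $\lambda$ of $L$, the roots of
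\begin{align}
s^2-k_a(a+p\lambda)s+(k_ab\lambda)^2=0.\label{eq:modal}
\end{align}
Hence $k_\ell\ell\le2$, $k_ab\hi\le2$ and $r\le k_\mu\mu\le2\mu/(b\hi)$. For $a=\ell$ and $\lambda=\lo$, the reciprocals of the roots sum to at least $\ell/(k_\ell b^2\lo^2)$ and at most $2/r$. Therefore
\[
r\le\min\big\{4(b\lo/\ell)^2,\ 4b\lo^2/(\ell\hi)\big\}.
\]
Eliminating $b$ yields $r^3\le16/(\kappa\chi)^2$ and $r^2\le8/(\kappa\chi^2)$. The claim follows because $16^{1/3}+\sqrt8<6$.

(iii) If $k_\mu=k_\ell$, then $r\le k_\mu\mu\le2/\kappa$. If $k_\ell=k_\mu/\kappa$, the product of the roots in~\eqref{eq:modal} gives $r\le k_\ell b\lo\le2/(\kappa\chi)$.
\end{proof}

We now determine the constant. The proof treats real and non-real eigenvalues separately, as is customary for saddle-point matrices~\cite{benzi}.

\begin{theorem}\label{thm:exact}
For every connected graph $\G$ with $m\ge8$,
\[
r_*(\G,\kappa)=(2+o(1))\Big(\frac{\lo}{\kappa\Lambda}\Big)^{2/3}\quad\text{as }\kappa\to\infty.
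\]
The inequality $r_*\ge(2-o(1))\eps$ holds for all $m\ge2$.
\end{theorem}

\begin{proof}
The graph is fixed throughout, and implied constants may depend on it.

\smallskip\noindent{\bf Part I: an optimal design.}
Fix $t\in(0,2)$, and let $D=\Diag(D_i)$ attain $\Lambda$. Note that $D_i\ge L_{ii}>0$. Let $\Pi_i$ project onto the eigenvectors of $H_i$ with eigenvalue at most $\sqrt{\mu\ell}$, and let $\Pi=\Diag(\Pi_i)$. Choose $\tau=1$, $p=2b$ and
\begin{align}
b=\frac\mu{\Lambda\eps}=\frac{\ell\sqrt\eps}{\lo},\quad K_i=\frac t{bD_i}\Pi_i+\frac t\ell(I-\Pi_i).\label{eq:design}
\end{align}
Then $\mu\ll\ell\eps\ll\sqrt{\mu\ell}\ll b\ll\ell$. For fixed $t$, the following estimates hold for large $\kappa$, uniformly in $d$ and in the Hessians.

We have $b\Lt\preceq tM\preceq\ell I$ and $H\preceq tM$. Hence $B,\Hh\preceq t$ and $A=2B+\Hh\preceq6$. The non-zero eigenvalues of $B$ are those of $b\Lt^{1/2}K\Lt^{1/2}$, so they are at least $t\sqrt\eps$. Also, $\norm{\Hh\Pi}$ and $\norm{B(I-\Pi)}$ are $o(1)$. We claim that
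\begin{align}
A-\tfrac12\Hh^2\succeq\tfrac12t^2\eps.\label{eq:key}
\end{align}
After congruence by $M^{1/2}$, the difference of the two sides is $2b\Lt+\Diag(E_i)$, where
\[
E_i=H_i-\tfrac12H_iK_iH_i-\tfrac12t^2\eps M_i.
\]
On $\ran\Pi_i$ we have $E_i\succeq\mu(1-tD_i/(2\Lambda)-o(1))$. On $\ker\Pi_i$ we have $E_i\succeq(1-t/2)\sqrt{\mu\ell}-\ell\eps\ge\mu$. The numbers $1-tD_i/(2\Lambda)$ have mean $1-t/2>0$, so their diagonal matrix is positive on $\ker L$. Since $b/\mu\to\infty$, Finsler's lemma gives~\eqref{eq:key}.

Consider an eigenpair~\eqref{eq:eig} with $\norm\xi=1$. Eliminating $\eta$,
\begin{align}
(s^2-sA+B^2)\xi=\big((s-B)^2-s\Hh\big)\xi=0.\label{eq:pencil}
\end{align}

\emph{Case 1: $s$ is real.} The symmetric part of $J$ is $\Diag(A,0)$, so $0\le s\le6$. Suppose $s<t^2\eps/2$. Then $0\prec A-s\preceq2B+t$ and $\eta\ne0$, and
\[
s\norm\eta^2=\eta^\top B(A-s)^{-1}B\eta\ge\frac{t\eps}{1+2\sqrt\eps}\norm\eta^2,
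\]
a contradiction. Suppose instead that $s\ge1+t/2$. The matrix in~\eqref{eq:pencil} is within $o(1)$ of
\[
(s-\Pi B\Pi)^2-s(I-\Pi)\Hh\succeq(s-t)^2\ge(1-t/2)^2,
\]
so it is invertible, again a contradiction. Thus $|1-s|\le1-t^2\eps/2$.

\emph{Case 2: $s$ is not real.} Let $a=\xi^*A\xi$. By~\eqref{eq:pencil}, $a=2\operatorname{Re}s$ and $|s|=\norm{B\xi}$, so $\norm\eta=1$. Moreover, $|s|^2\le t\,\xi^*B\xi\le ta/2$, and
\[
|1-s|^2=1-a+|s|^2\le1-(1-t/2)a.
\]
If $(1-t/2)a\ge4\eps$, then $|1-s|\le1-2\eps$. Otherwise $a=O(\eps)$, and $\norm{B\eta}\le\sqrt{6a}+|s|=O(\sqrt\eps)$. It follows that
\[
|s|^2=|\eta^*B\xi|^2\le(\xi^*B\xi)(\eta^*B\eta)=o(\eps).
\]
By~\eqref{eq:eig}, $t\sqrt\eps\le\norm{B\eta}\le\norm{\Hh\xi}+3|s|$. Then~\eqref{eq:key} gives $a\ge(t^2-o(1))\eps$, and so $|1-s|\le1-(t^2/2-o(1))\eps$.

Letting $t\uparrow2$ proves $\liminf r_*/\eps\ge2$.

\smallskip\noindent{\bf Part II: no local design is faster.}
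Let $m\ge8$. Consider any sequence of local designs, with $\kappa\to\infty$ and gaps $r\ge\eps$. We test them on scalar problems. Let $M_i'$ and $M_i''$ be the values of $M_i$ used by agent $i$ when $H_i=\mu$ and $H_i=\ell$, respectively. Call the problem with all $H_i=\mu$ \emph{soft}, and the one with all $H_i=\ell$ \emph{stiff}.

Their direct sum is the problem of Theorem~\ref{thm:lower}. Thus~\eqref{eq:M}, \eqref{eq:soft} and~\eqref{eq:stiff} apply, and they give
\begin{gather*}
r=\Theta(\eps),\quad b=\Theta(\mu/\eps)=\Theta(\ell\sqrt\eps),\quad p=O(b),\\
M_i'=\Theta(b),\qquad M_i''\ge\ell/(8m).
\end{gather*}

\emph{Step 1: stability.} Write $J=J_0+\Diag(\Hh,0)$, where
\[
J_0=\begin{bmatrix}p/b&-1\\1&0\end{bmatrix}\otimes B.
\]
The first factor has determinant one, so $J_0$ has spectral radius at least $\norm B$. Regard these matrices as acting on $\R^{2m}$, which adds only a zero eigenvalue. They are bounded, the spectral radius is uniformly continuous on bounded sets, and that of $J$ is at most $2$.

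In the soft problem $\Hh\to0$, so $\norm B\le2+o(1)$. In the stiff problem $J_0\to0$, so $\norm{\Hh}\le2+o(1)$. Hence
\begin{align}
\sum_iM_i'\ge\frac{mb\Lambda}{2+o(1)},\qquad M_i''\ge\frac\ell{2+o(1)}.\label{eq:stab}
\end{align}

\emph{Step 2: the mean.} Consider either the soft problem, or a problem in which one agent $j$ with $M_j''\ge\ell/r$ has curvature $\ell$ and all others have curvature $\mu$. In both, $\norm{\Hh}=O(\eps)$. Delete row and column $j$ of $B$, taking any $j$ in the soft problem. The remaining matrix is uniformly positive definite, since $\G$ is connected and $M_i'=O(b)$. By interlacing, the non-zero eigenvalues of $B$ are bounded away from zero.

Thus $J_0$ vanishes on the line $\ker B\times\{0\}$ and has a bounded inverse on its orthogonal complement in $\mathcal Z$. For real $s=O(\eps)$, the Schur complement of $J-s$ on this line is
\[
\frac{\sum_iH_i}{\sum_iM_i}-s+O(\eps^2).
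\]
It has a zero, which is an eigenvalue of $J$. Therefore $r\le\sum_iH_i/\sum_iM_i+O(\eps^2)$. The two kinds of problem give, respectively,
\begin{align}
r\le(2+o(1))\frac\mu{b\Lambda},\qquad rM_j''\le(1+o(1))\ell.\label{eq:mean}
\end{align}
The second bound holds for every $j$, being trivial when $M_j''<\ell/r$.

\emph{Step 3: the integral state.} Let $r_0=2(b\lo/\ell)^2$. By~\eqref{eq:balance} and~\eqref{eq:mean}, it suffices to prove $r\le(1+o(1))r_0$. Suppose instead that $r\ge\theta r_0$ along a subsequence, for some $\theta>1$.

Consider the stiff problem. Fix $\sigma\in(0,\theta)$ and put $s=\sigma r_0$. By~\eqref{eq:mean}, $sM_i''/\ell\le\sigma/\theta+o(1)$, so $A-s\succeq\Hh-s\succ0$. For $s'\in[0,s]$, the symmetric matrix $B(A-s')^{-1}B-s'$ is invertible on $\ran B$, since otherwise $s'<r$ would be an eigenvalue of $J$. It is positive definite at $s'=0$, and hence at $s'=s$.

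We test it on $M^{1/2}(w-c\one)$, where $c$ is the $M$-weighted mean of $w\in\R^m$. With $\omega_i=2M_i''/\ell$, this yields
\begin{align}
\sum_i\frac{(Lw)_i^2}{1-s\omega_i/2}\ge\sigma\lo^2\min_c\sum_i\omega_i(w_i-c)^2.\label{eq:var}
\end{align}
By~\eqref{eq:stab}, we may assume that each $\omega_i$ converges in $[1,\infty]$. The left side of~\eqref{eq:var} is bounded for fixed $w$. Taking $w$ with distinct entries shows that at most one limit is infinite. If none is, then $w=\phi$ gives $1\ge\sigma$ for all $\sigma<\theta$, which is false.

We may therefore assume that $\omega_1\to\infty$. Passing to the limit, for all $w\perp\one$ and $\sigma\in(0,\theta)$,
\begin{align}
\norm{Lw}^2+\frac{\sigma(Lw)_1^2}{\theta-\sigma}\ge\sigma\lo^2\big(\norm w^2+mw_1^2\big).\label{eq:lim}
\end{align}
Let $e=e_1-\one/m$, $q=\norm e^2=1-1/m$ and $\psi=\lo L^\dagger e$. Define $\zeta>0$ by $\psi_1=e^\top\psi=\zeta q$. Then $\norm\psi^2\ge\zeta^2q$. Taking $w=\psi$ and $\sigma=\theta/2$ in~\eqref{eq:lim},
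\[
q+q^2\ge\tfrac12\zeta^2q(1+mq)=\tfrac12m\zeta^2q.
\]
Hence $\zeta<2/\sqrt m\le1-2/m$, where we used $m\ge8$.

Now take $w=\phi-(\phi_1/q)\psi$. Then $(Lw)_1=0$ and $w_1=(1-\zeta)\phi_1$. This vector is non-zero, since $w_1=0$ forces $w=\phi$. Using $\phi^\top\psi=\phi^\top e=\phi_1$, we find
\[
\frac{\norm{Lw}^2}{\lo^2}=1-\frac{\phi_1^2}q,\qquad\norm w^2\ge1-(2-\zeta^2)\frac{\phi_1^2}q.
\]
Consequently,
\begin{align*}
&\norm w^2+mw_1^2-\norm{Lw}^2/\lo^2\\
&\qquad\ge(\phi_1^2/q)(1-\zeta)(m-2-m\zeta)\ge0.
\end{align*}
This contradicts~\eqref{eq:lim} for $\sigma\in(1,\theta)$ and completes the proof.
\end{proof}

\begin{remark}
The condition $m\ge8$ serves only to rule out an advantage from making one agent much slower than the rest. For $m\le7$, we obtain $(2-o(1))\eps\le r_*\le32m^2\eps$, and we have not determined the constant.
\end{remark}

\section{Comparison of Pre-conditioners}

The table lists the worst-case iteration complexity, with tuned parameters, on quadratics with $\mu I\preceq H_i\preceq\ell I$.

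\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Pre-conditioner & Complexity\\
\hline
$I$ & $\Theta(\kappa+\chi\sqrt\kappa)$\\
$H_i^{-1}$ & $\Omega(\kappa\chi)$\\
$(H_i+\gamma I)^{-1}$ & $\Theta((\kappa\chi)^{2/3}+\chi\sqrt\kappa)$\\
Best local, $m\ge8$ & $(\frac12+o(1))(\kappa\Lambda/\lo)^{2/3}$\\
$(H_i+\gamma I)^{-1}$ in~\eqref{eq:x} only & $O(\chi\sqrt\kappa)$\\
\hline
\end{tabular}
\end{center}

The upper bound in the first row is Theorem~\ref{thm:upper} with reference matrices $\ell I$ and $\nu=\kappa$, since $(\kappa\chi)^{2/3}\le\kappa+\chi\sqrt\kappa$. The fourth row is asymptotic in $\kappa$ for a fixed graph. The other rows have absolute constants.

In~\cite{cb}, the parameter $\gamma$ accommodates costs that are not strongly convex. The second and third rows show that it is essential for strongly convex costs too: local Newton scaling is slower than no scaling by a factor of order at least $\min\{\chi,\sqrt\kappa\}$.

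Theorem~\ref{thm:exact} also quantifies the gain in effective connectivity. Agent-dependent rules replace $\hi$ by $\Lambda$ and can do no more. If $\bar d$ is the average degree, then $\bar d\le\Lambda\le\min\{2\bar d,\hi\}$, because $L$ is dominated by twice the degree matrix. On a star with $m\ge3$, $\chi=m$ while $\Lambda/\lo<4$, so the design~\eqref{eq:design} removes the network size from the leading term. On a vertex-transitive graph, such as a ring, averaging $D$ over the automorphisms gives $\Lambda=\hi$, and there is no such gain.

\section{Conclusion}

Local pre-conditioning reduces the complexity of the PI consensus algorithm from order $\kappa$ to order $\kappa^{2/3}$, and no choice of fixed pre-conditioners improves this exponent. For local designs on at least eight agents, the optimal constant is determined by the algebraic connectivity and the max-cut relaxation of the graph. The barrier comes from using the same matrix in both updates. With a scalar step in the integral update, the order becomes $\sqrt\kappa$, also for non-convex costs that satisfy the relative restricted secant inequality with $\nu=O(\sqrt\kappa)$.

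\end{document}
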